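# Comparing Nearby Covariance Matrices of Any Dimension with Normal-Theory Power under a Known Moment Envelope, and its Application to Gene Clusters

Claude

*Autonomous unpublished manuscript*

**Summary.** Optimal procedures for comparing large covariance matrices are mostly derived for Gaussian data, whereas genomic data are heavy-tailed and intricately dependent. We give one construction that carries every Gaussian test, and every rule for exact recovery, over to such data, with no restriction on the dimension. We assume that the two populations are centred, that a known envelope bounds the variances of their quadratic forms, and that the difference of their covariance matrices tends to zero in the associated norm. With only four moments and a vanishing fraction of extra observations, the error probabilities are at most twice the Gaussian ones, plus a vanishing remainder. If standardized quadratic forms also have bounded moments of some order above two, the whole Gaussian power function is reproduced asymptotically. For the normal envelope we prove a converse, so that normal populations are asymptotically least favourable for every family of such alternatives. Neither the envelope nor a bound on the difference can be dropped. As an application, we find the sharp threshold for identifying a cluster of differentially co-expressed genes in this setting. The procedures are randomized and need not be fast to compute.

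## 1. Introduction

Changes in gene co-expression between two biological states are studied by comparing two covariance matrices $\Sigma_1$ and $\Sigma_2$, whose dimension $p$ may far exceed the sample size $n$. The difference $\Delta=\Sigma_1-\Sigma_2$ may involve one pair of genes, many scattered pairs, or a pathway. Each pattern has its own optimal test under Gaussian noise. Expression levels are far from Gaussian, however, and normal-theory tests of variances are sensitive to this even when $p=1$ (Box, 1953). One would like to know how much of the normal-theory power remains available.

This question has been studied one statistic at a time. Li and Chen (2012) treated a sum of squares and Cai et al. (2013) a maximum. Chen et al. (2023) treated thresholded sums under light tails and mixing. Chang et al. (2017) calibrated the maximum by a multiplier bootstrap and thereby removed structural conditions on the covariances. Under polynomial tails they require eight moments and polynomially growing $p$.

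The limits of such distributional approximations are now well understood. For bounded summands with unrestricted covariance, Gaussian approximation over rectangles holds when $\log p=o(n^{1/3})$, and this range is sharp (Chernozhukov et al., 2026). With finitely many moments, sample means admit only polynomial dimensions (Kock and Preinerstorfer, 2024). Trimming restores an exponential range (Resende, 2024), and Su (2027) determined the range in which simultaneous intervals can have Gaussian width. General rejection regions are harder: Gaussian approximation of a Wishart matrix in total variation requires $p^3=o(n)$ (Bubeck et al., 2016).

We do not approximate the law of the sample covariance matrix. We take the *power function* of an arbitrary Gaussian test, estimate its value at $\Delta$ without bias, and convert the estimate into a rejection probability. Suppose that a known envelope bounds the variances of quadratic forms and that $\Delta$ is small in the associated norm. Then the error probabilities are at most doubled, up to a small remainder (Theorem 1). With slightly higher moments, the power function is asymptotically unchanged (Theorem 2). Neither bound involves $p$ or the shape of the rejection region. Theorem 3 gives a converse for the normal envelope, and Theorem 4 shows that the size of $\Delta$ must enter.

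Our assumptions are not nested with those of Chang et al. (2017). They need only marginal moments and no envelope, and they treat one statistic in a limited range of $p$. Remark 2 shows that some knowledge of the dependence is unavoidable for arbitrary alternatives.

The ingredients have a long history. The isometry between Poisson and Gaussian chaos is classical, and its use for symmetric statistics goes back to Dynkin and Mandelbaum (1983). Poissonization and unbiased estimation of polynomials are standard in functional estimation (e.g., Wu and Yang, 2016). Lemma 2 is a form of the invariance principle of Rotar' (1979) and Mossel et al. (2010). The latter paper also transfers bounded functions between probability spaces by smoothing and truncation. The new point is that a single statistic, built without knowledge of the populations, has the Gaussian chaos coefficients at every admissible $\Delta$ and every admissible noise law. This remains true when the total signal $n|\Delta|^2$ is nearly of order $n$.

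Section 2 presents the procedure and its properties. Section 3 works out examples, Section 4 treats gene clusters, and Section 5 discusses limitations. The proofs of the theorems are in Section 6.

## 2. The new testing procedure

### 2.1 The Gaussian benchmark

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$, $n\ge2$, be independent samples from centred populations $X,Y\in\mathbb R^p$ with finite fourth moments. The matrices
$$V_i=X_iX_i^{\mathsf T}-Y_iY_i^{\mathsf T}$$
are i.i.d. with mean $\Delta$. They lie in the space $\mathbb S$ of symmetric matrices, which has dimension $d=p(p+1)/2$.

An *envelope* is any positive definite quadratic form $\Gamma_0$ on $\mathbb S$. We give $\mathbb S$ the Euclidean norm
$$|\Delta|^2=\sup_{B\ne0}\{\operatorname{tr}(B\Delta)\}^2/\Gamma_0(B)$$
and the corresponding inner product. The *normal envelope* of a positive definite matrix $\Sigma_0$ is
$$\Gamma_0(B)=4\operatorname{tr}\{(B\Sigma_0)^2\},\qquad\text{for which}\quad |\Delta|=\tfrac12\|\Sigma_0^{-1/2}\Delta\Sigma_0^{-1/2}\|_F. \tag{2.1}$$

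The *Gaussian benchmark of size $\lambda$* is the experiment in which one observes
$$Z=\Delta+\lambda^{-1/2}g,$$
where $g$ is standard normal in $(\mathbb S,|\cdot|)$. A *rule* is a measurable map $\phi=(\phi_a)$ from $\mathbb S$ to the probability vectors on a finite set of actions. Its characteristic is
$$F(\Delta)=\mathbb E\,\phi(\Delta+\lambda^{-1/2}g),$$
which is a smooth function. The actions may be, for example, all supports of $\Delta$ or all partitions of the genes. For a test, we also write $\phi\in[0,1]$ for the rejection probability and $F$ for the power function.

### 2.2 Construction of the procedure

Fix a rule $\phi$ and $\varepsilon\in(0,1/2)$, and put $\tau=(1-\varepsilon)n$.

(I). Draw $N\sim\text{Poisson}(\tau)$ independently of the data. If $N>n$, take an arbitrary action and stop.

(II). Writing $\partial_V$ for the derivative in direction $V$, compute
$$U=\Big\{\prod_{i=1}^N\big(1+\tau^{-1}\partial_{V_i}\big)F\Big\}(0). \tag{2.2}$$

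(III). Choose the action $\hat a=a$ with probability $U_a^2/\sum_bU_b^2$. This is well defined because $\sum_bU_b=1$.

For tests there is a second version of the last step.

(III′). Reject with probability $\min\{1,\max(0,U)\}$. Call this test $\Psi$.

Formula (2.2) is linear in $\phi$ and also makes sense for real-valued statistics. For $|Z|^2-d/\lambda$ it gives $\tau^{-2}\sum_{i\ne j}\langle V_i,V_j\rangle$, a statistic of the type used by Li and Chen (2012). In general, no observation enters any term twice. This is why two moments of $V_i$ suffice.

### 2.3 Theoretical properties

We use the following conditions, where $\|\cdot\|_r$ denotes the $L^r$ norm.

**(C1).** $\operatorname{Var}(X^{\mathsf T}BX)+\operatorname{Var}(Y^{\mathsf T}BY)\le\Gamma_0(B)$ for all $B\in\mathbb S$.

**(C2).** $|\Delta|\le\delta$.

**(C3).** $\|X^{\mathsf T}BX-Y^{\mathsf T}BY-\operatorname{tr}(B\Delta)\|_r\le K\,\Gamma_0(B)^{1/2}$ for all $B\in\mathbb S$, where $2<r\le3$.

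Condition (C1) is only an inequality. The true covariance matrices and fourth moments are unknown and may be degenerate.

For example, let $X$ and $Y$ be linear images of vectors with independent standardized entries, whose fourth moments are at most $1+2\kappa$ with $\kappa\ge1$. If $\Sigma_1,\Sigma_2\preceq\Sigma_0$, then (C1) holds with $\kappa$ times the envelope (2.1). Condition (C3) holds if the entries have bounded moments of order $2r$.

Condition (C2) limits the signal in a *single* pair of observations. A difference at the detection boundary of Chang et al. (2017), with boundedly many nonzero entries and $\Sigma_0=I$, has $|\Delta|^2\asymp n^{-1}\log p$.

**Theorem 1.** *Let $\lambda\le(1-\varepsilon)n/(1+\delta^2)$. For every $p$, every rule $\phi$, every pair of populations satisfying (C1) and (C2), and every action $a$,*
$$\mathbb P(\hat a\ne a)\le2\{1-F_a(\Delta)\}+e^{-\varepsilon^2n/2}.$$

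When $\delta\to0$, we may take $\varepsilon=n^{-1/4}$ and $\lambda\sim n$. Every Gaussian threshold for consistent testing or exact recovery is then attained with the same constant. The next result gives exact size and power.

**Theorem 2.** *Let $\delta\le1$ and $\lambda\le(1-2\varepsilon)n/(1+\delta^2)$. There are $C,c>0$, depending only on $r$ and $K$, with the following property. For every $p$, every test $\phi$ and every pair of populations satisfying (C1)–(C3),*
$$\big|\mathbb P(\Psi=1)-F(\Delta)\big|\le Cn^{-c\varepsilon}.$$

With $\varepsilon=(\log n)^{-1/2}$ and $\delta\to0$, both the error and the relative loss of observations vanish. The limiting power function is the same for all admissible populations.

In high dimensions the benchmark is not close in distribution to a normal-sample problem, so its optimality needs proof. For the envelope (2.1), call $N(0,\Sigma_0+\Delta/2)$ and $N(0,\Sigma_0-\Delta/2)$ the *normal pair* with difference $\Delta$.

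**Theorem 3.** *Take the envelope (2.1), $0<\varepsilon\le1/2$, $\delta^2\le\varepsilon^3/512$ and $\lambda=(1+\varepsilon)^3n$. Let $\psi$ be any rule based on two samples of size $n$, and let $G(\Delta)$ be its characteristic at the normal pair.*

*(a) There is a benchmark rule such that $1-F_a(\Delta)\le2\{1-G_a(\Delta)\}+10e^{-\varepsilon^2n/8}$ for all $a$ and all $|\Delta|\le\delta$.*

*(b) If $\psi$ is a test, there is a benchmark test such that $|F(\Delta)-G(\Delta)|\le Cn^{-c\varepsilon}$ for all $|\Delta|\le\delta$. Here $C,c>0$ are absolute constants.*

Still with the envelope (2.1), let $\mathcal P(\delta)$ consist of the pairs that satisfy (C2) and satisfy (C1) with $(1+\delta^2)\Gamma_0$ in place of $\Gamma_0$. Let $\mathcal P(\delta,r,K)$, $K\ge3$, be the subclass that also satisfies (C3).

For $\delta<1$, both classes contain the normal pairs with $|\Delta|\le\delta$. Indeed, the left side of (C1) then equals $\Gamma_0(B)+\operatorname{tr}\{(B\Delta)^2\}$, and the $L^3$ norm of a Gaussian quadratic form is at most twice its $L^2$ norm.

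Consider testing $\Delta\in\mathcal D_0$ against $\Delta\in\mathcal D_1$, for arbitrary nonempty subsets of $\{|\Delta|\le\delta\}$. Let $\beta_n(\alpha)$ be the maximin power at level $\alpha$ over $\mathcal P(\delta,r,K)$. Let $\beta_n^{\rm N}(\alpha)$ be the maximin power over normal pairs with $\Sigma_0$ known.

**Corollary 1.** *Let $8\delta^{2/3}\le\varepsilon\le1/12$ and $n'=\lfloor(1-6\varepsilon)n\rfloor$. For all $p,\Sigma_0,\mathcal D_0,\mathcal D_1$ and $\alpha\in(0,1)$,*
$$\beta^{\rm N}_{n'}(\alpha)-C\alpha^{-1}n^{-c\varepsilon}\le\beta_n(\alpha)\le\beta_n^{\rm N}(\alpha),$$
*where $C,c>0$ depend only on $r$ and $K$.*

Thus, as $\delta\to0$ and $n\to\infty$, non-normality and the unknown common covariance within this class together cost a vanishing fraction of the sample.

The last theorem shows that, for large $\delta$, the factor $1+\delta^2$ in Theorem 1 is necessary up to a logarithm.

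**Theorem 4.** *Let $b\ge2$ be an integer, $\delta^2=b/12$ and $\Gamma_0(B)=12\operatorname{tr}(B^2)$. For every $n$ there are $p$ and a finite set $\mathcal D\subset\{|\Delta|=\delta\}$ such that the following hold for testing $\Delta=0$ against $\Delta\in\mathcal D$.*

*(a) The benchmark of size $\lambda=64\,n\,\delta^{-2}\log b$ has a test with both errors at most $b^{-4n}$.*

*(b) Every test based on the two samples has worst-case errors summing to at least $1-b^{-n/2}$, over the populations satisfying (C1)–(C3) with $r=3$ and an absolute constant $K$.*

**Remark 1.** Theorem 2 fails without (C3). Let $p=1$, $\Gamma_0(B)=B^2$ and $Y^2=1$. Under the null let $X^2=1$. Under the alternative let $X^2=1+(n/t)^{1/2}$ with probability $t/n$, and $X^2=1$ otherwise. The two sample laws are within $t$ in total variation, so the power of a level-$\alpha$ test is at most $\alpha+t$. Since $\Delta=(t/n)^{1/2}$, the benchmark with $\lambda\asymp n$ has power at least $\alpha+c_\alpha t^{1/2}$ for small $t$.

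**Remark 2.** When $p>2n$, no test adapts to an unknown $\Sigma_0$ for all alternatives. Let coordinates $2,\dots,p$ form a standard normal vector $W$. Let the first coordinate be $v^{\mathsf T}W$ plus independent normal noise. The noise variance is $\sigma^2$ under the null, and $\sigma^2(1\pm\delta)$ in the two groups under the alternative.

Then $|\Delta|=\delta$, and a test that knows $\Sigma_0$ is consistent if $n\delta^2\to\infty$. Now draw $v$ from a standard normal prior. The Gram matrix of the $2n$ observed vectors $W$ is almost surely nonsingular. Hence the null and alternative mixtures converge in total variation to the same law as $\sigma\to0$.

**Remark 3.** The proof of Theorem 1 uses only that the $V_i$ are i.i.d. and unbiased with bounded second moment. It therefore accommodates unknown means. Split each sample into groups of size $h\ge2$, and let $V_i$ be the difference of the unbiased within-group covariance matrices. Suppose that the centred populations satisfy (C1) and $2\operatorname{tr}\{(B\Sigma_1)^2\}+2\operatorname{tr}\{(B\Sigma_2)^2\}\le\Gamma_0(B)$. Then the $\lfloor n/h\rfloor$ matrices $V_i$ have envelope $\Gamma_0/(h-1)$. The relative loss vanishes if $h\to\infty$, $h=o(n)$ and $h\delta^2\to0$.

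## 3. Examples

We take the envelope (2.1) and let $n,p\to\infty$. In each model $\delta$ is the common value of $|\Delta|$ under the alternative. The benchmark improves as $\lambda$ increases, since noise can always be added. Replacing $n$ by $\lambda\sim n$ therefore does not change a strict threshold.

* **M1 (Dense differences).** Let $n|\Delta|^2=a(2d)^{1/2}$ with $a>0$ fixed and $p=o(n)$. The chi-square test is maximin in the benchmark, with limiting power $\Phi(a-z_\alpha)$, where $z_\alpha$ is the upper $\alpha$-quantile of $\Phi$. By Theorems 2 and 3, this is the limiting maximin power over $\mathcal P(\delta,r,K)$.

* **M2 (Rare and weak differences).** Let $\Sigma_0=I$ and $q=p(p-1)/2$. Suppose that $\lfloor q^{1-\beta}\rfloor$ entries above the diagonal, at unknown positions, equal $2(a\,n^{-1}\log q)^{1/2}$ and that the others vanish. Assume $1/2<\beta<1$ and $q^{1-\beta}\log q=o(n)$. In the benchmark, the minimax sum of errors tends to zero if $a>\varrho(\beta)$ and to one if $a<\varrho(\beta)$ (Ingster, 1997; see also Donoho and Jin, 2004), where
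$$\varrho(\beta)=\begin{cases}\beta-1/2,&\beta\le3/4,\\(1-\sqrt{1-\beta})^2,&\beta>3/4.\end{cases}$$
By Theorems 1 and 3, the same boundary holds over $\mathcal P(\delta)$. This needs four moments and no mixing condition.

Other Gaussian results transfer in the same way whenever $\delta\to0$, including results for composite null hypotheses.

## 4. Application of the proposed procedure to gene clusters

Suppose that co-expression changes only within an unknown set $S$ of $s\ge2$ genes, where $s$ is known. Take $\Sigma_0=I$ and, for a fixed $\gamma>0$,
$$\Delta_{k\ell}=\gamma\Big\{\frac{2\log p}{(s-1)n}\Big\}^{1/2}\quad(k\ne\ell\in S),\qquad\Delta_{k\ell}=0\quad\text{otherwise}.$$
Then $\delta^2=|\Delta|^2=\gamma^2s\log p/(2n)$.

**Corollary 2.** *Assume $p\to\infty$, $\log s=o(\log p)$ and $s\log p=o(n)$. If $\gamma>2$, there is an estimator with $\mathbb P(\hat S=S)\to1$ uniformly over $S$ and over the populations in $\mathcal P(\delta)$ with this difference. If $\gamma<2$, no such estimator exists, even for normal pairs.*

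*Proof.* In the benchmark with $\lambda\sim n$, the standardized entries above the diagonal are independent with unit variance. Their mean inside $S$ is $t$, where $t^2\sim\gamma^2\log p/(s-1)$. Choose the $s$-set with the largest sum of entries.

A competitor that replaces $j$ genes loses $m_j=j(2s-j-1)/2\ge j(s-1)/2$ pairs and gains as many. There are at most $s^j$ possible lost sets and $(ps)^j$ gained sets. Fix $u>0$. By a union bound, with probability tending to one, the noise advantage of every competitor is at most
$$(2m_jj)^{1/2}\big[\{\log(ps)+u\log p\}^{1/2}+(\log s+u\log p)^{1/2}\big].$$
For $\gamma>2$ and small $u$, this is less than $tm_j$. Theorem 1 now gives the first claim.

For the second claim, the Kullback–Leibler divergence of each normal-pair sample from the null sample is
$$-\tfrac n2\log\det(I-\Delta^2/4)\sim\tfrac14\gamma^2s\log p.$$
Also $\log\binom ps\sim s\log p$. By Fano's inequality, the worst-case error is at least $1-\gamma^2/4-o(1)$. ∎

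For $s=2$ the constant is the value $2$ in the power theorem of Chang et al. (2017). Under the envelope, it is the sharp identification threshold throughout $\log p=o(n)$ with four moments.

## 5. Conclusion and discussion

Under a known envelope and for small differences, Gaussian theory supplies attainable error probabilities for every testing and exact recovery problem, in every dimension. For the normal envelope it also determines the maximin power. Theorems 1 and 2 apply equally to the mean of any i.i.d. vectors satisfying the analogous conditions.

Three limitations remain. First, (2.2) has $2^N$ terms, and we have not shown that a fast Gaussian rule has a fast counterpart. Second, the rate in Theorem 2 is slow for small $\varepsilon$ and is not claimed to be optimal. Third, large differences, including dense detectable ones when $p\gg n$, fall outside the efficiency statement. Theorem 4 shows that any theory for them must use the structure of the alternatives or stronger conditions on the populations.

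## 6. Supplementary Materials

Tensor norms are Hilbert–Schmidt norms. For symmetric tensors $T_k$ of order $k$ and vectors $x_1,\dots,x_m$, put
$$Q_D(x)=\sum_{S\subset\{1,\dots,m\},\,|S|\le D}m^{-|S|/2}\Big\langle T_{|S|},\bigotimes_{j\in S}x_j\Big\rangle .$$
Write $m^{\underline k}=m(m-1)\cdots(m-k+1)$ and $(\nu)_k=\nu(\nu+1)\cdots(\nu+k-1)$. Parseval's identity for the Hermite expansion about $\Delta$ reads
$$\mathbb E\,\phi(Z)^2=\sum_{k\ge0}\frac{\|\nabla^kF(\Delta)\|^2}{k!\,\lambda^k}. \tag{6.1}$$

### 6.1 Two lemmas

Let $V_1,V_2,\dots$ be an infinite i.i.d. sequence in a Euclidean space, with mean $\Delta$ and second moment operator $M\preceq(\tau/\lambda)I$. Define $U$ by (2.2) for every value of $N$.

Assign $V_1,\dots,V_N$ independently and uniformly to $m$ blocks, and set
$$\xi_j=(m/\tau)^{1/2}\Big(\sum_{i\in\text{block }j}V_i-\tau\Delta/m\Big).$$
The blocks are independent Poisson samples. Hence the $\xi_j$ are i.i.d. and centred, with covariance $M$.

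Let $\zeta_1,\dots,\zeta_m$ be i.i.d. $N(0,M)$, and let $\zeta'\sim N(0,I/\lambda-M/\tau)$ be independent of them. Define
$$\tilde U=\mathbb E\Big\{\phi\Big(\Delta+(\tau m)^{-1/2}\sum_j\zeta_j+\zeta'\Big)\,\Big|\,\zeta_1,\dots,\zeta_m\Big\}.$$
The argument of $\phi$ here has the law of $Z$. Finally, take $T_k=\tau^{-k/2}\nabla^kF(\Delta)$ and $b_k=\langle T_k,M^{\otimes k}T_k\rangle/k!$.

**Lemma 1.** *Let $\phi$ be real-valued and square integrable under both $N(0,I/\lambda)$ and $N(\Delta,I/\lambda)$. Then*
$$\mathbb EU=F(\Delta),\qquad\mathbb EU^2=\mathbb E\tilde U^2\le\mathbb E\phi(Z)^2.$$
*For $D\le m$, both $\|U-Q_D(\xi)\|_2$ and $\|\tilde U-Q_D(\zeta)\|_2$ are at most*
$$2\Big(\frac{D^2}m\sum_{k=1}^Db_k+\sum_{k>D}b_k\Big)^{1/2}. \tag{6.2}$$

*Proof.* All the random variables are linear in $\phi$. First let $\phi(x)=\exp\{\mathrm i\langle z,x\rangle+|z|^2/(2\lambda)\}$, so that $F=e^{\mathrm i\langle z,\cdot\rangle}$. Then $U$, $Q_m$ and $\tilde U$ become
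$$U_z=\prod_{i\le N}\Big(1+\frac{\mathrm i\langle z,V_i\rangle}\tau\Big),\qquad Q_z(x)=e^{\mathrm i\langle z,\Delta\rangle}\prod_{j\le m}\Big(1+\frac{\mathrm i\langle z,x_j\rangle}{\sqrt{\tau m}}\Big),$$
$$\tilde U_z=\exp\Big\{\mathrm i\Big\langle z,\Delta+(\tau m)^{-1/2}\sum_j\zeta_j\Big\rangle+\frac{\langle z,Mz\rangle}{2\tau}\Big\}.$$
For a Poisson sample of mean size $t$, conditioning on its size gives
$$\mathbb E\prod_ih(V_i)=e^{t(\mathbb Eh-1)},\qquad\mathbb E\Big\{\prod_ih(V_i)\sum_if(V_i)\Big\}=t\,\mathbb E(fh)\,e^{t(\mathbb Eh-1)}.$$
Put $u=\langle z,Mw\rangle/\tau$. These identities and the Gaussian characteristic function yield $\mathbb EU_z=e^{\mathrm i\langle z,\Delta\rangle}$ and
$$\mathbb EU_z\overline{U_w}=\mathbb E\tilde U_z\overline{\tilde U_w}=e^{\mathrm i\langle z-w,\Delta\rangle}e^u.$$
Applied block by block, they also yield
$$\mathbb EU_z\overline{Q_w(\xi)}=\mathbb E\tilde U_z\overline{Q_w(\zeta)}=\mathbb EQ_z\overline{Q_w}=e^{\mathrm i\langle z-w,\Delta\rangle}(1+u/m)^m,$$
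where the last expectation is the same for $\xi$ and $\zeta$.

For real trigonometric polynomials $\phi$, the first assertions follow by bilinearity and Jensen's inequality. Expanding in powers of $u$ gives
$$\|U-Q_m(\xi)\|_2^2=\|\tilde U-Q_m(\zeta)\|_2^2=\sum_k(1-m^{\underline k}/m^k)\,b_k.$$
By orthogonality, $\|Q_m-Q_D\|_2^2\le\sum_{k>D}b_k$. Since $1-m^{\underline k}/m^k\le\min(1,k^2/m)$, we obtain (6.2).

Trigonometric polynomials are dense in $L^2$ of the sum of the two Gaussian measures. Along an approximating sequence, every derivative of $F$ at $0$ and at $\Delta$ converges. Thus $U$ converges almost surely, and it is Cauchy in $L^2$ by the inequality already proved. The series in $b_k$ are continuous in $\phi$ by (6.1). All assertions therefore pass to the limit. ∎

Let $\rho(u)=\operatorname{dist}(u,[0,1])$ and $\chi=\rho^3/(1+\rho^2)$. The function $\chi$ is Lipschitz and twice differentiable, and $\chi''$ is bounded and Lipschitz. Considering $\rho\le1$ and $\rho>1$ separately gives, for any random variable $R$,
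$$\mathbb E\rho(R)\le\{2\mathbb E\chi(R)\}^{1/3}+2\mathbb E\chi(R). \tag{6.3}$$

**Lemma 2.** *Let $\xi_1,\dots,\xi_m$ be any i.i.d. centred vectors with $\|\langle z,\xi_j\rangle\|_r\le L|z|$ for all $z$, where $L\ge1$ and $2<r\le3$. Let $\zeta_1,\dots,\zeta_m$ be i.i.d. centred Gaussian vectors with the same covariance. There are $c_1,C>0$, depending only on $r$ and $L$, with the following property. If $D=\lfloor c_1\log m\rfloor$ and $\sum_{k=1}^D\|T_k\|^2/k!\le1$, then*
$$|\mathbb E\chi\{Q_D(\xi)\}-\mathbb E\chi\{Q_D(\zeta)\}|\le Cm^{-(r-2)/4}.$$

*Proof.* Let $x_1,\dots,x_m$ be independent, with each $x_j$ distributed as $\xi_j$ or as $\zeta_j$. In either case $\|\langle z,x_j\rangle\|_r\le2L|z|$.

We use the inequality $\|A+B\|_r^2\le\|A\|_r^2+(r-1)\|B\|_r^2$, which holds for $r\ge2$ when $\mathbb E(B\mid A)=0$ (Rio, 2009). Write a multilinear polynomial $P=\sum_S\langle c_S,\bigotimes_{j\in S}x_j\rangle$ as $P_0+\langle P_1,x_m\rangle$, where $P_0$ and $P_1$ do not involve $x_m$. Conditioning and Minkowski's inequality give
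$$\|P\|_r^2\le\|P_0\|_r^2+8L^2\sum_\ell\|P_{1,\ell}\|_r^2.$$
By induction, $\|P\|_r^2\le\sum_S(8L^2)^{|S|}\|c_S\|^2$.

Let $B_j$ be the sum of the terms of $Q_D(x)$ that involve $x_j$. Then
$$\|B_j\|_r^2\le\sum_{k=1}^D(8L^2)^k\binom{m-1}{k-1}m^{-k}\|T_k\|^2\le D(8L^2)^D/m.$$

Replace $\xi_j$ by $\zeta_j$ one index at a time, and expand $\chi$ to second order about $Q_D-B_j$. The terms of order at most two have equal expectations. The remainder is at most $C|B_j|^r$. The total error is therefore at most $Cm\{D(8L^2)^D/m\}^{r/2}$, which gives the claim for small $c_1$. ∎

### 6.2 Proofs of Theorems 1 and 2

Every functional $\langle z,\cdot\rangle$ on $\mathbb S$ equals $\operatorname{tr}(B\,\cdot)$ for some $B$ with $\Gamma_0(B)=|z|^2$. Conditions (C1) and (C2) thus give $M\preceq(1+\delta^2)I\preceq(\tau/\lambda)I$.

The actual procedure agrees with the one based on an infinite sequence unless $N>n$. By Chernoff's bound,
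$$\mathbb P(N>n)\le\exp[n\{\varepsilon+\log(1-\varepsilon)\}]\le e^{-\varepsilon^2n/2}.$$
It therefore suffices to study the infinite-sequence version.

*Proof of Theorem 1.* Let $e_a$ be the coordinate vector of action $a$. Given $U$, the probability that $\hat a\ne a$ is
$$1-U_a^2/|U|^2=\operatorname{dist}(e_a,\mathbb RU)^2\le|U-e_a|^2.$$
Formula (2.2) leaves constants unchanged. Applying Lemma 1 to each coordinate of $\phi-e_a$ gives
$$\mathbb E|U-e_a|^2\le\mathbb E|\phi(Z)-e_a|^2\le2\mathbb E\{1-\phi_a(Z)\}^2\le2\{1-F_a(\Delta)\}.\qquad∎$$

*Proof of Theorem 2.* We may assume that $n$ is large and $\varepsilon\ge1/\log n$, since otherwise the claim holds after enlarging $C$. Then $e^{-\varepsilon^2n/2}\le n^{-\varepsilon}$.

Take $m=\lceil\tau\rceil$. Each block size is Poisson with mean in $[1/2,1]$, so its $L^r$ norm is at most $2$. By (C3) and Minkowski's inequality, $\|\langle z,\xi_j\rangle\|_r\le(3K+5)|z|$.

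Let $a_k$ be the $k$th term of (6.1), so that $\sum_ka_k\le1$. We have $\|T_k\|^2/k!\le a_k$ and
$$b_k\le\{(1+\delta^2)\lambda/\tau\}^ka_k\le(1-\varepsilon)^ka_k.$$

The variable $\tilde U$ is a conditional expectation of $\phi\in[0,1]$, so $\chi(\tilde U)=0$. Pass successively from $U$ to $Q_D(\xi)$, $Q_D(\zeta)$ and $\tilde U$. Lemmas 1 and 2 give
$$\mathbb E\chi(U)\le C\{Dm^{-1/2}+(1-\varepsilon)^{D/2}+m^{-(r-2)/4}\}\le Cn^{-c\varepsilon}.$$
Finally, $\mathbb EU=F(\Delta)$, and step (III′) moves $U$ by $\rho(U)$. Inequality (6.3) completes the proof. ∎

### 6.3 Proof of Theorem 3

After a linear transformation we may assume $\Sigma_0=I$. The vectors $W_i=(X_i^{\mathsf T},Y_i^{\mathsf T})^{\mathsf T}$ are $N(0,I+A)$ with $A=\operatorname{diag}(\Delta/2,-\Delta/2)$, and $\|A\|_F^2=2|\Delta|^2$.

We regard $G(A)=\mathbb E_A\psi$ as a function on *all* small symmetric $2p\times2p$ matrices, with the Frobenius inner product. Set
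$$\nu=n/2,\qquad\omega=(1+\varepsilon)^3\nu,\qquad J=\lfloor\varepsilon\nu\rfloor.$$
From the benchmark we can generate $A+\omega^{-1/2}g$, where $g$ is now standard normal on this larger space. To do so, embed $Z$ as $\operatorname{diag}(Z/2,-Z/2)$ and add independent noise in the orthogonal complement. Throughout, $\|A\|_F^2\le\varepsilon^3/256$.

We may also average $\psi$ over the orthogonal group $O(n)$ acting on the sample index. This does not change $G$.

*Step 1: derivatives of $G$.* For $\|B\|_{\rm op}<1$, the likelihood ratio of $N(0,I+B)^{\otimes n}$ to $N(0,I)^{\otimes n}$ has the Hermite expansion $\sum_k\ell_k(B^{\otimes k})/k!$. Here $\ell_k$ is linear on symmetric tensors, and $\ell_k(B^{\otimes k})$ is the element of the Hermite chaos of degree $2k$ with leading term $(\frac12\sum_iW_i^{\mathsf T}BW_i)^k$.

The inner product of two such likelihood ratios is
$$\det(I-BB')^{-\nu}=\exp\Big[\nu\sum_{j\ge1}\operatorname{tr}\{(BB')^j\}/j\Big].$$
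Comparing homogeneous terms gives
$$\langle\ell_k(B^{\otimes k}),\ell_k(B'^{\otimes k})\rangle=k!\sum_{\sigma\in S_k}\ \prod_{\text{cycles }c\text{ of }\sigma}\nu\operatorname{tr}\{(BB')^{|c|}\}.$$
Each product of traces equals $\langle B^{\otimes k},P_\sigma B'^{\otimes k}\rangle$, where $P_\sigma$ permutes the $2k$ matrix indices and so has norm one. The identity permutation contributes $\nu^kI$, and $\sum_\sigma\nu^{\#\text{cycles}(\sigma)}=(\nu)_k$. Hence
$$\ell_k^*\ell_k=k!\,\nu^k(I+R_k),\qquad\|R_k\|_{\rm op}\le(\nu)_k/\nu^k-1. \tag{6.4}$$

Fix $A$. Let $\psi^A$ be $\psi$ expressed in the standardized variables $(I+A)^{-1/2}W_i$. Let $G^A$ be its characteristic and $\psi^A_j$ its Hermite components. Then $\nabla^kG^A(0)=\ell_k^*\psi^A_{2k}$, so
$$\|\nabla^kG^A(0)\|^2\le k!\,(\nu)_k\|\psi_{2k}^A\|_2^2,\qquad\nabla^kG(A)=\mathcal S^{\otimes k}\nabla^kG^A(0). \tag{6.5}$$
Here $\mathcal SB=(I+A)^{-1/2}B(I+A)^{-1/2}$ is self-adjoint, and
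$$\|\mathcal S\|_{\rm op}\le(1-\varepsilon/16)^{-1}\le(1+\varepsilon)^{1/2}.$$
For vector-valued rules, squared norms are summed over the actions.

*Step 2: a polynomial statistic.* Let $G_J$ be the Taylor polynomial of $G$ at zero of degree $J$. Let $H$ be the polynomial satisfying $\mathbb EH(A+\omega^{-1/2}g)=G_J(A)$ for all $A$. With $\mathrm{He}_k$ the $k$th Hermite tensor,
$$H(A+\omega^{-1/2}g)=\sum_{k\le J}\frac{\langle\nabla^kG_J(A),\mathrm{He}_k(g)\rangle}{k!\,\omega^{k/2}}.$$
Let $H^*$ be the same sum with $G$ in place of $G_J$. We claim that
$$\|H-H^*\|_2\le\eta:=2e^{-\varepsilon^2n/8}. \tag{6.6}$$

By (6.5) at zero, the Taylor series of $G$ converges absolutely in the open unit Frobenius ball. For $k\le J$, differentiating it term by term gives
$$\frac{\|\nabla^k(G-G_J)(A)\|}{(k!\,\omega^k)^{1/2}}\le\sum_{i>J-k}\Big\{\binom{k+i}k\frac{(\nu)_k}{\omega^k}\frac{(\nu+k)_i}{i!}\|A\|_F^{2i}\Big\}^{1/2}.$$
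Put $y=\varepsilon^2/16$. We have
$$\binom{k+i}k\le(1+\varepsilon)^k(1+1/\varepsilon)^i,\qquad\frac{(\nu)_k}{\omega^k}\le(1+\varepsilon)^{-2k},\qquad\frac{(\nu+k)_i}{i!}\le y^{-i}(1-y)^{-2\nu}.$$
The first and third bounds come from the binomial and negative binomial series.

Moreover, $(1+1/\varepsilon)\|A\|_F^2/y\le1/8$ and $k+i>\varepsilon\nu$. The expression in braces is therefore at most
$$4^{-i}(1+\varepsilon)^{-\varepsilon\nu}(1-y)^{-2\nu}\le4^{-i}e^{-\varepsilon^2\nu/2}.$$
The sum over $i$ is thus at most $2^{-(J-k)}e^{-\varepsilon^2n/8}$. Squaring and summing over $k$ proves (6.6).

*Step 3: part (a).* Apply (6.5) to $\psi-e_a$ and use $(\nu)_k/\omega^k\le(1+\varepsilon)^{-2k}$. This gives
$$\mathbb E|H^*-e_a|^2\le\mathbb E_A|\psi-e_a|^2\le2\{1-G_a(A)\}.$$
The coordinates of $H$ sum to one. Choose action $a$ with probability $H_a^2/|H|^2$. As in the proof of Theorem 1, the error is at most
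$$\big([2\{1-G_a(A)\}]^{1/2}+\eta\big)^2\le2\{1-G_a(A)\}+5\eta.$$

*Step 4: part (b).* Reject with probability $\min\{1,\max(0,H)\}$. Since $\mathbb EH^*=G(A)$, it suffices by (6.6) to show that $\mathbb E\rho(H^*)\le Cn^{-c\varepsilon}$. We may again assume that $n$ is large and $\varepsilon\ge1/\log n$.

Define
$$T_k=(1+\varepsilon)^{-k}\nu^{-k/2}\nabla^kG^A(0),\qquad H^\circ(g')=\sum_{k\le J}\langle T_k,\mathrm{He}_k(g')\rangle/k!.$$
The operator $\mathcal T=(1+\varepsilon)^{-1/2}\mathcal S$ is a contraction. Let $g'=\mathcal Tg+(I-\mathcal T^2)^{1/2}g''$, where $g''$ is an independent standard normal. Mehler's formula gives $H^*=\mathbb E\{H^\circ(g')\mid g\}$. Since $\rho$ is convex, $\mathbb E\rho(H^*)\le\mathbb E\rho(H^\circ)$.

By (6.5), $\|T_k\|^2/k!\le(1+\varepsilon)^{-k}\|\psi_{2k}^A\|_2^2$ for $k\le J$. Take $m=n$, and take $D$ from Lemma 2 with $r=3$ and $L=2$. For large $n$ we have $D\le J$ and $D^2\le n/4$.

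Write $g'=n^{-1/2}\sum_j\zeta_j$ with i.i.d. standard normal $\zeta_j$. Apply the Gaussian half of Lemma 1 with $\phi=H^\circ$, $\Delta=0$, $M=I$ and $\tau=\lambda=1$. It gives
$$\|H^\circ-Q_D(\zeta)\|_2\le C\{Dn^{-1/2}+(1+\varepsilon)^{-D/2}\}. \tag{6.7}$$

Now let the $W_j$ be standard normal, and put $\xi_j=(W_jW_j^{\mathsf T}-I)/\sqrt2$. These vectors have identity covariance and satisfy the hypothesis of Lemma 2. We show that $Q_D(\xi)$ is close to a variable with values in $[0,1]$.

Invariance under $O(n)$ removes the odd Hermite components of $\psi^A$. Therefore
$$\psi^\circ=\sum_k(1+\varepsilon)^{-k}\psi^A_{2k}$$
is an Ornstein–Uhlenbeck average of $\psi^A$, and it lies in $[0,1]$.

By the first fundamental theorem for the orthogonal group, every $O(n)$-invariant polynomial is a polynomial in $\sum_jW_jW_j^{\mathsf T}$. Applying this to the leading term of $\psi^A_{2k}$ shows that $\psi^A_{2k}=\ell_k(t_k)$ for some symmetric tensor $t_k$. For $k\le D$, (6.4) gives $\|R_k\|_{\rm op}\le2k^2/n\le1/2$. Hence
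$$k!\,\nu^k\|t_k\|^2\le2\|\psi^A_{2k}\|_2^2.$$

Let $\Pi$ be the orthogonal projection onto the Hermite monomials having degree exactly two in each of $k$ distinct vectors $W_j$. For every symmetric tensor $t$,
$$\Pi\ell_k(t)=k!\,2^{-k/2}\sum_{|S|=k}\Big\langle t,\bigotimes_{j\in S}\xi_j\Big\rangle,\qquad\|\Pi\ell_k(t)\|_2^2=k!\,\nu^k\frac{n^{\underline k}}{n^k}\|t\|^2.$$
Since $\nabla^kG^A(0)=k!\,\nu^k(I+R_k)t_k$, the part of $Q_D(\xi)$ of order $k$ equals $(1+\varepsilon)^{-k}\Pi\ell_k\{(I+R_k)t_k\}$.

By Pythagoras' theorem and (6.4),
$$\|\psi_{2k}^A-\Pi\ell_k\{(I+R_k)t_k\}\|_2^2\le k!\,\nu^k\|t_k\|^2\Big(\|R_k\|_{\rm op}+\frac{k^2}n+\|R_k\|_{\rm op}^2\Big)\le\frac{Ck^2}n\|\psi^A_{2k}\|_2^2.$$
Different values of $k$ belong to orthogonal chaoses. Thus
$$\|\psi^\circ-Q_D(\xi)\|_2\le CDn^{-1/2}+(1+\varepsilon)^{-D}. \tag{6.8}$$

As $\chi(\psi^\circ)=0$, (6.7), (6.8) and Lemma 2 give $\mathbb E\chi(H^\circ)\le Cn^{-c\varepsilon}$. Inequality (6.3) completes the proof. ∎

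### 6.4 Proof of Corollary 1

The upper bound holds because the class contains the normal pairs.

For the lower bound, take any level-$\alpha$ test for normal pairs with sample size $n'$. Theorem 3(b) converts it into a benchmark test with
$$\lambda=(1+\varepsilon)^3n'\le\frac{(1-2\varepsilon)n}{1+2\delta^2}.$$
This is the condition of Theorem 2 for the envelope $(1+\delta^2)\Gamma_0$, under which the same benchmark has size $(1+\delta^2)\lambda$.

We obtain a test whose rejection probability is within $\eta'=Cn^{-c\varepsilon}$ of the original one throughout $\mathcal P(\delta,r,K)$. Multiplying it by $\alpha/(\alpha+\eta')$ restores the level and costs at most $\eta'/\alpha$ in power. ∎

### 6.5 Proof of Theorem 4

Divide $p=bL$ coordinates into $L=b^{4n}$ blocks of size $b$. Let $\Delta_j$ be the identity on block $j$ and zero elsewhere, and let $\mathcal D=\{\Delta_1,\dots,\Delta_L\}$. These matrices are orthogonal and have norm $\delta$.

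The statistics $\lambda^{1/2}\langle Z,\Delta_j\rangle/\delta$ are independent normal variables with unit variance. Under the $j$th alternative, the $j$th statistic has mean $4(\log L)^{1/2}$. Rejecting when their maximum exceeds $2(\log L)^{1/2}$ proves (a).

For (b), put $\pi=b^{-3/2}$. Under the null, let the blocks of $X$ and $Y$ be independent, each of the form $\sigma W$ with $W\sim N(0,I_b)$. Here $\sigma^2$ is independent of $W$ and equals $1/2$, $1$ or $3/2$ with probabilities $\pi$, $1-2\pi$ and $\pi$. Under the $j$th alternative, change block $j$ only, setting $\sigma^2=3/2$ for $X$ and $\sigma^2=1/2$ for $Y$. The difference of the covariance matrices is then $\Delta_j$.

We check the conditions. Given the scales, $X^{\mathsf T}BX$ is a Gaussian quadratic form with variance at most $\frac92\operatorname{tr}(B^2)$. Its conditional mean is $\sum_j\sigma_j^2\operatorname{tr}B_{jj}$, where $B_{jj}$ are the diagonal blocks of $B$, and
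$$\sum_j(\operatorname{tr}B_{jj})^2\le b\operatorname{tr}(B^2).$$
The variance of the conditional mean is therefore at most $\frac12\pi b\operatorname{tr}(B^2)$. By Rio's inequality, its squared centred $L^3$ norm is at most $2b(\pi/4)^{2/3}\operatorname{tr}(B^2)\le\operatorname{tr}(B^2)$. The same bounds hold for $Y$. Hence (C1)–(C3) hold with $r=3$ and an absolute constant $K$.

The likelihood ratio of the $j$th alternative depends only on block $j$ and is at most $\pi^{-2n}=b^{3n}$. Under the null, these $L$ ratios are independent with mean one. Their average therefore has variance at most $b^{3n}/L=b^{-n}$. The uniform mixture of the alternatives is within $b^{-n/2}$ of the null in total variation, which proves (b). ∎
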